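# FORECAST REQUIREMENTS OF ENERGY HARVESTING MIMO BROADCASTING OVER TIME-VARYING CHANNELS WITH NON-IDEAL CIRCUIT POWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how closely a finite-battery transmitter can approach the offline optimum of energy harvesting multi-input multi-output (MIMO) broadcasting. The transmitter knows future arrivals and channels exactly, but only until $d$ more battery loads have been harvested. For arbitrary arrivals, arbitrary fading with power gains at most $G$, and circuit power $\alpha$, the best competitive ratio is $1+\Theta(\min\{1/d,\ \ln(e+\alpha G)/d^2\})$, with absolute constants. For large $d$, the worst-case loss is thus of order $1/d^2$ with ideal circuits, but of order $1/d$ for every $\alpha>0$ when the gains are unrestricted. In the latter case, re-running the offline algorithm on the forecast has ratio exactly $1+1/d$, whereas the best policy has ratio $1+1/(4d)+O(d^{-3/2})$.

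***Index Terms*—** Energy harvesting, broadcast channel, non-ideal circuit power, look-ahead, competitive ratio.

## 1. INTRODUCTION

Energy harvesting schedulers are commonly judged against an offline optimum. Such optima are known for fading links [1] and for links with circuit power [2, 3]. Nan, Chen and Wang [4] obtained the optimum for time-varying MIMO broadcast channels with a finite battery and circuit power, through a clipped water-tautening (CWT) algorithm. That algorithm may scan the entire future before it fixes its first water-level.

Without a forecast, the best competitive ratio under arbitrary arrivals and fading equals the number of slots [5]. Look-ahead was analyzed for i.i.d. arrivals on a static link with ideal circuits [6], and one-step look-ahead under fading was evaluated numerically in [7]. For general storage, [8] identifies the instance-dependent horizon after which a decision is exactly optimal. Regret bounds for predictive control [9] rely on decaying sensitivity, typically derived from strong convexity, whereas on-off transmission makes throughput linear in energy. To our knowledge, no earlier result gives the forecast needed to approach the benchmark of [4].

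In this paper, we find that requirement up to absolute constants. We show that it depends on the hardware and the channels only through $\alpha G$, the largest signal-to-noise ratio that the circuit power would produce if it were radiated. Running CWT on a sliding window is always optimal up to a constant factor in the loss. With $\alpha>0$ and unrestricted gains, its loss can be reduced asymptotically by a factor of four, and by no more.

Our improved policy borrows two ideas. Averaging over shifted planning blocks comes from [10]. The balance $v(1-v)\le 1/4$ also underlies the ratio $5/4$ for randomized scheduling of packets with two-slot lifetimes [11], a problem whose look-ahead version was studied in [12].

Section 2 sets up the model. Section 3 derives the policies and the lower bounds. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. MODELING PRELIMINARIES

### 2.1. Broadcast Rate Function

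Let $K$ users have weights $w_1\ge\dots\ge w_K\ge w_{K+1}=0$, with $w_1>0$, and channel matrices $\mathcal H=\{\boldsymbol H_1,\dots,\boldsymbol H_K\}$. The noise has identity covariance. By uplink-downlink duality ([13], [4, Lemma 1]), the maximum weighted sum-rate at transmit-power $P$ is the concave function

$$R(P;\mathcal H)=\max_{\boldsymbol Q_u\succeq0,\ \sum_u\operatorname{tr}\boldsymbol Q_u=1}\ \sum_{k=1}^K(w_k-w_{k+1})\ln\Big|\boldsymbol I+P\sum_{u\le k}\boldsymbol H_u^\dagger\boldsymbol Q_u\boldsymbol H_u\Big|. \tag{1}$$

We assume $\|\boldsymbol H_k\|^2\le G$ in spectral norm, where $G=\infty$ means no restriction.

### 2.2. Energy Harvesting and Circuit Power

Take the battery capacity as the unit of energy. Epoch $i=1,\dots,N$ has length $L_i$ and channel $\mathcal H_i$, and begins with an arrival $e_i\in[0,1]$. Put $A_i=e_1+\dots+e_i$. As in [4], the transmitter consumes power $P+\alpha$ when on and nothing when off. Spending energy $x$ in epoch $i$ therefore yields

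$$U_i(x)=\max\{\,lR(P;\mathcal H_i):\ P\ge0,\ 0\le l\le L_i,\ (P+\alpha)l\le x\,\}.$$

The residual energy obeys $b_0=0$ and $b_i=\min\{1,b_{i-1}+e_i\}-x_i\ge0$. Let OPT be the maximum of $\sum_iU_i(x_i)$. Energy that would overflow can be spent one epoch earlier, so some optimum has $b_N=0$ and $b_i\le c_i:=1-e_{i+1}$ for $i<N$.

Define $\sigma\ge0$ and $\rho$ by

$$(\sigma-1)e^\sigma+1=\alpha G,\qquad \rho=1+\sigma. \tag{2}$$

We set $\rho=1$ whenever $\alpha=0$, and $\rho=\infty$ if $\alpha>0$ and $G=\infty$. Note that $\rho=\Theta(\ln(e+\alpha G))$.

### 2.3. Forecast Model

For $d>0$, let $n(i)$ be the last epoch $j$ with $A_j\le A_i+d$. A *depth-$d$ policy* chooses $x_i$, possibly at random, from the data of epochs $1,\dots,n(i)$. Let ALG denote its expected throughput.

Its competitive ratio is the least $C$ such that $\mathrm{OPT}\le C\cdot\mathrm{ALG}$ on every instance. Let $C^*$ be the infimum of this ratio over all depth-$d$ policies.

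## 3. BROADCASTING WITH A FINITE FORECAST

### 3.1. Response to the Water-Level

We first bound how weakly the energy consumption can react to the water-level $1/U_i'$.

**Lemma 1** *Each $U_i$ is nondecreasing, concave and differentiable, with $U_i(0)=0$. If $\rho<\infty$, then $x^\rho U_i'(x)$ is nondecreasing.*

*Proof.* Assume $R\not\equiv0$. For fixed $\{\boldsymbol Q_u\}$, the objective in (1) has the form $\sum_m\nu_m\ln(1+\gamma_mP)$, with $\nu_m\ge0$ and $0\le\gamma_m\le G$. It is convex in $\ln P$, and hence so is $R$. As $R$ is also concave in $P$, its one-sided derivatives agree, and $PR'(P)$ is nondecreasing. For $\alpha=0$ we have $U_i(x)=L_iR(x/L_i)$, which proves the lemma.

For $\alpha>0$, let $P_{ee}>0$ maximize $R(P)/(P+\alpha)$. The maximum equals $R'(P_{ee})$. The on-off structure of [4, Lemma 2] reads

$$U_i(x)=\begin{cases}R'(P_{ee})\,x,& x\le L_i(P_{ee}+\alpha),\\ L_iR(x/L_i-\alpha),&\text{otherwise}.\end{cases} \tag{3}$$

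This function is concave and differentiable.

Now let $G<\infty$, and put $\psi(s)=(1+s)\ln(1+s)/s$, which is increasing. At $P_{ee}$, the objective of an optimal $\{\boldsymbol Q_u\}$ touches $R$ from below and so shares its derivative. Comparing term by term gives

$$1+\frac{\alpha}{P_{ee}}=\frac{R(P_{ee})}{P_{ee}R'(P_{ee})}\le\psi(GP_{ee}).$$

By (2), the power $P_G=(e^\sigma-1)/G$ solves $1+\alpha/P=\psi(GP)$. Hence $P_{ee}\ge P_G$, and

$$1+\alpha/P_{ee}\le\psi(e^\sigma-1)=\sigma+\sigma/(e^\sigma-1)\le\rho.$$

It follows that $(P+\alpha)^\rho/P$ is nondecreasing for $P\ge P_{ee}$. Multiplying it by $PR'(P)$ proves the claim on the second branch of (3). On the first branch it is immediate. ∎

### 3.2. Optimality Conditions and Horizon Extension

A *plan* $y$ on epochs $[t,n]$ starts from a given residual $b_{t-1}\in[0,c_{t-1}]$. It spends $y_j\ge0$ and has residuals $b^y_j=b^y_{j-1}+e_j-y_j$, with $0\le b_j^y\le c_j$ for $j<n$ and $b_n^y=0$.

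By the Karush-Kuhn-Tucker conditions, $y$ is optimal if and only if it has *prices* $p_j$ (inverse water-levels) such that

$$p_j\ge U_j'(y_j),\quad\text{with equality if }y_j>0, \tag{4}$$

$$p_{j+1}>p_j\Rightarrow b_j^y=c_j,\qquad p_{j+1}<p_j\Rightarrow b_j^y=0. \tag{5}$$

Let $y'$ be any plan on $[t,n]$, possibly with another initial residual, and let $\Delta_j=b_j^{y'}-b_j^y$. Condition (4) and summation by parts give

$$\sum_{j=t}^n[U_j(y_j')-U_j(y_j)]\le p_t\Delta_{t-1}+\sum_{j=t}^{n-1}(p_{j+1}-p_j)\Delta_j. \tag{6}$$

By (5), the last sum is nonpositive. Thus $p_t$ is a supergradient of the optimal value as a function of the initial residual.

The next lemma shows that a longer horizon changes the current price only by raising prices throughout the old window. Related horizon arguments appear in [8].

**Lemma 2** *Let $y$ be optimal on $[t,n]$ with prices $p$. Let $z$ be optimal on $[t,n']$, $n'\ge n$, from the same initial residual. Then $z$ has prices $q$ with $q\ge p$ on $[t,n]$ and with the following property. If $q_t>p_t$, then $n'>n$ and*

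$$p_j\le p_t\quad(t\le j\le n),\qquad q_j\ge q_t\quad(t\le j\le n+1).$$

*Proof.* Put $\Delta_j=b^z_j-b^y_j$ and take any prices $q$ for $z$. Consider a maximal interval $[i,m]\subseteq[t,n]$ on which $p_j>q_j$. There $y_j\le z_j$ by (4), so $\Delta$ is nonincreasing on $[i-1,m]$.

At the left end, either $i=t$, or $p$ rises, or $q$ falls. In each case $\Delta_{i-1}\le0$ by (5). At the right end, either $m=n$, or $p$ falls, or $q$ rises, so $\Delta_m\ge0$. Therefore $\Delta=0$ on $[i-1,m]$, and $y=z$ on $[i,m]$.

Replacing $q$ by $\max\{p,q\}$ on $[t,n]$ thus preserves (4). It also preserves (5), since the two residuals agree at every affected boundary, and a rise or fall of the maximum is a rise or fall of $p$ or $q$. If the boundary after $n$ is affected, then $b_n^z=0$ permits a fall, and any rise was already a rise of $q$.

The price vectors of $z$ that dominate $p$ hence form a nonempty polyhedron. Choose one that minimizes $q_t$. Suppose $p_t<\lambda<q_t$, and let $m\le n$ be maximal such that $p_j<\lambda<q_j$ on $[t,m]$. On this interval $z_j\le y_j$. We claim that $m=n<n'$ and $q_{n+1}>\lambda$. Otherwise one of the following holds:

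1. $m=n'$, so $b_m^z=0$.
2. $m<n'$ and $q_{m+1}\le\lambda$, so $b_m^z=0$.
3. $m<n$, $q_{m+1}>\lambda$ and $p_{m+1}\ge\lambda$, so $b_m^y=c_m$.

Each case gives $\Delta_m\le0$. This forces $z=y$ on $[t,m]$ and $b_m^z=b_m^y$. Since $p_j\ne q_j$ there, (4) gives $z_j=0$. We may then lower $q$ to $\lambda$ on $[t,m]$ while keeping (4), (5) and $q\ge p$. This contradicts minimality and proves the claim. Finally, let $\lambda\downarrow p_t$ and $\lambda\uparrow q_t$. ∎

**Lemma 3** *Let $(y,p)$ and $(z,q)$ satisfy (4) on a set $J$ of epochs, with $p_j\le\lambda<\mu\le q_j$. Then $z_j\le y_j$ on $J$. If $Z=\sum_Jz_j>0$ and $\sum_J(y_j-z_j)\le1$, then*

$$\mu-\lambda\le\mu\min\{1,\ \rho/(Z+1)\}.$$

*Proof.* If $z_j>0$, then $U_j'(z_j)\ge\mu>\lambda\ge U_j'(y_j)$, so $y_j>z_j$. For finite $\rho$, Lemma 1 gives $\mu^{1/\rho}z_j\le\lambda^{1/\rho}y_j$ on $J$. Summing and applying Bernoulli's inequality,

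$$\lambda/\mu\ge\big(Z/(Z+1)\big)^\rho\ge1-\rho/(Z+1).$$

The other bound holds because $\lambda\ge0$. ∎

### 3.3. Sliding Water-Tautening

Our first policy applies the offline solution of [4] to the forecast. Let $C_{\rm sl}$ denote its competitive ratio.

**Algorithm 1** *"Sliding Water-Tautening."* At epoch $t$, compute any optimal plan $y^t$ on $[t,n(t)]$ from the current residual, and spend $x_t=y_t^t$.

**Theorem 1** *For all $d>0$, $\ C_{\rm sl}\le1+\min\{1/d,\ 10\rho/d^2\}$.*

*Proof.* The policy never overflows and ends with $b_N=0$. Choose prices $p^t$ for $y^t$ inductively. If $n(t-1)\ge t$, apply Lemma 2 to the tail of $y^{t-1}$, which is optimal on $[t,n(t-1)]$, and put $\hat\theta_t=p_t^{t-1}$. Otherwise choose any prices and put $\hat\theta_t=0$; in this case $b_{t-1}=0$.

Let $\theta_t=p_t^t$, so that $\theta_t\ge\hat\theta_t$. Call $t\ge2$ a *revision* if $\theta_t>\hat\theta_t$. The price of a given epoch never decreases from one plan to the next. By Lemma 2, every revision $t$ therefore has $n(t-1)<N$ and

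$$\theta_j\ge\hat\theta_j\ge\theta_t\qquad\text{for }t<j\le n(t-1)+1. \tag{7}$$

The pair $(x,\theta)$ satisfies (4), so (6) applies to it, with $y'$ an offline optimum. By (5), or by $b_{t-1}=0$, we have $(\hat\theta_t-\theta_{t-1})\Delta_{t-1}\le0$. Also $\Delta_{t-1}\le1$. Hence

$$\mathrm{OPT}-\mathrm{ALG}\le\sum_{t\ge2}(\theta_t-\hat\theta_t),\qquad\text{while}\qquad\sum_j\theta_jx_j\le\mathrm{ALG} \tag{8}$$

by concavity.

*The bound $1/d$.* Fix $\lambda>0$ and a revision with $\hat\theta_t<\lambda<\theta_t$. Let $m\ge t$ be the first index with $m=N$ or $\hat\theta_{m+1}<\lambda$. Then $\theta_j\ge\lambda$ on $[t,m]$, and $b_m=0$. By (7), $m>n(t-1)$. The energy spent on $[t,m]$ is thus at least $A_m-A_{t-1}>d$.

Different revisions give disjoint intervals, so

$$d\cdot\#\{t:\hat\theta_t<\lambda<\theta_t\}\le\sum_jx_j\mathbf 1\{\theta_j\ge\lambda\}.$$

Integrating over $\lambda$ and using (8) gives $\mathrm{OPT}-\mathrm{ALG}\le\mathrm{ALG}/d$.

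*The bound $10\rho/d^2$.* For $d\le10$ this follows from the first bound, so let $d>10$. Group the revisions greedily. The first ungrouped revision $t$ leads a group consisting of all revisions $u\ge t$ with $A_{u-1}\le A_{t-1}+d/2$.

Let $s$ be the last member of the group and put $n=n(t-1)$. Then $s\le n$, because $A_s\le A_{t-1}+d/2+1$. By (7), consecutive members $u<u'$ satisfy $\hat\theta_{u'}\ge\theta_u$. The group therefore contributes at most $\theta_s-\hat\theta_t$ to (8).

On $[t,n]$, Lemma 2 and (7) give $p_j^{t-1}\le\hat\theta_t<\theta_j$, so $x_j\le y_j^{t-1}$. The differences $y_j^{t-1}-x_j$ sum to $b_n\le1$. On $J=[s,n]$ we moreover have $\theta_j\ge\theta_s$, and

$$Z:=\sum_Jx_j\ge A_n-A_{s-1}-c_n=A_{n+1}-A_{s-1}-1>d/2-1.$$

Lemma 3 now gives

$$\theta_s-\hat\theta_t\le\frac{\rho\,\theta_s}{Z+1}\le\frac{4\rho}{d(d-2)}\sum_J\theta_jx_j.$$

Each $j\in J$ has $A_{t-1}\le A_j\le A_{t-1}+d$, and the values $A_{t-1}$ of different leaders are more than $d/2$ apart. So an epoch lies in at most two sets $J$. By (8), $C_{\rm sl}-1\le8\rho/(d(d-2))\le10\rho/d^2$. ∎

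### 3.4. Hedged Water-Tautening

Algorithm 1 assigns no value to energy left at the end of the forecast. We improve it by rewarding a reserve.

Fix $1<\beta<d$ and put $\ell=d-\beta$. For a level $s\ge0$, the *block* consists of the epochs with $A_j\in(s-\ell,s]$, and the *buffer* of those with $A_j\in(s,s+\beta]$. Both are visible from the first epoch of the block. Since arrivals are at most $1$, an empty buffer means that no later epoch exists.

For a nonempty buffer $[t,n]$, let $V_0(b)$ be its optimal value from initial residual $b$, and define

$$M(s)=V_0(\min\{c_{t-1},A_{t-1}\}),\qquad F(s)=\frac{M(s)}{\beta-1}\min\{1,\rho/\beta\}.$$

Put $M(s)=F(s)=0$ for an empty buffer.

**Algorithm 2** *"Hedged Water-Tautening."* Draw $u$ uniformly from $[0,\ell)$. For $s=u,u+\ell,\dots$, treat each nonempty block as follows.

1. If the buffer is empty, execute an optimal plan for the block.
2. Otherwise, let $f(b)$ be the largest throughput of the block, from the current residual and without overflow, that leaves residual $b$. Execute the schedule whose feasible $b$ maximizes

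$$f(b)+V_0(b)+F(s)\,(b-b^2/2). \tag{9}$$

**Theorem 2** *For $1<\beta<d$, Algorithm 2 satisfies $\mathrm{ALG}\ge(1-\delta)\,\mathrm{OPT}$, where*

$$\delta=\frac{\beta+1}{4(\beta-1)(d-\beta)}\min\{1,\rho/\beta\}.$$

*A deterministic depth-$d$ policy has the same guarantee.*

*Proof.* Fix a block with nonempty buffer $[t,n]$, and write $F=F(s)$. Let $V(b)$ be the optimal value of $[t,N]$ from residual $b$. We first show that

$$0\le V'(b)-V_0'(b)\le F\quad\text{for almost every feasible }b. \tag{10}$$

Apply Lemma 2 with $n'=N$. Where both derivatives exist, (6) gives $V_0'=p_t$ and $V'=q_t$. If $q_t>p_t$, then $n<N$, and the longer plan $z$ spends

$$Z\ge A_{n+1}-A_{t-1}-1>\beta-1$$

in the buffer, at prices at least $q_t$. Hence $q_tZ\le\sum_{j=t}^nU_j(z_j)\le M(s)$. The shorter plan spends at most $Z+1$ there, so Lemma 3 gives $q_t-p_t\le F$. This proves (10). Both functions are concave with finite supergradients, so (10) can be integrated.

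Let $b$ maximize (9), and put $g=f+V_0$, which is concave. First-order optimality gives $g(b')-g(b)\le-F(1-b)(b'-b)$ for every feasible $b'$. Adding (10), we obtain

$$(f+V)(b')-(f+V)(b)\le\begin{cases}Fb\,(b'-b),&b'\ge b,\\F(1-b)(b-b'),&b'\le b.\end{cases}$$

Both expressions are at most $Fb(1-b)\le F/4$. The block therefore lowers the best attainable total by at most $F(s)/4$. Summing over blocks and averaging over $u$,

$$\mathrm{OPT}-\mathrm{ALG}\le\frac1{4\ell}\int_0^\infty F(s)\,ds. \tag{11}$$

Now fix $s_0\in[0,\beta+1)$, and consider an offline schedule that transmits only in the buffers of the levels $s_0+m(\beta+1)$, $m\ge0$. More than one unit of energy arrives between the last transmission in one buffer and the first in the next. Each buffer $[t,n]$ thus starts with $\min\{1,A_t\}$ in the battery and can earn its value $M$. Hence $\sum_mM(s_0+m(\beta+1))\le\mathrm{OPT}$. Integrating over $s_0$ gives $\int_0^\infty M\le(\beta+1)\,\mathrm{OPT}$, and (11) yields the bound.

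Finally, the policy that spends $\mathbb E_u[x_i]$ uses the same forecast. It is feasible because the no-overflow constraints are linear, and it earns at least as much by concavity. ∎

### 3.5. Lower Bounds

We now build instances on which a wrong guess about the future is expensive to repair. Define

$$\varphi(\xi)=\frac14-\frac1\xi\ln\Big(1+\frac\xi4\Big),\qquad\varphi(\infty)=\frac14.$$

**Theorem 3** *For any numbers of users and antennas, the following hold.*

*(a) For all $d>0$, $\ 1-1/C^*\ge\varphi(\rho/d)/(d+3/4)$.*

*(b) For $d<1$, $\ C^*\ge1/d$.*

*(c) If $\alpha>0$ and $G=\infty$, then $C_{\rm sl}\ge1+1/d$ for all $d>0$.*

*Proof.* It suffices to build instances for finite $G$ and let $G\to\infty$ where needed. We use channels whose only nonzero entry belongs to user 1, so that $R=w_1\ln(1+\gamma P)$ with $\gamma\le G$.

Put $\omega=e^\sigma/G$. For $\gamma=G$ we have $P_{ee}=P_G$ and $P_{ee}+\alpha=\sigma\omega$, reading $P_{ee}=0$ if $\alpha=0$. Multiply all throughputs by $\omega/w_1$. An epoch with gain $G$ and length $L$ then has

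$$U'(x)=1/\max\{1,\ 1-\sigma+x/(L\omega)\}. \tag{12}$$

We use two building blocks.

A *linear epoch of slope* $v\in(0,1]$ has a gain $\gamma\le G$ for which $U'(0)=v$, and a large length. Such a gain exists by continuity. Then $U(x)=vx$ on $[0,1]$ if $\alpha>0$. If $\alpha=0$, this holds uniformly as $L\to\infty$, and we take that limit.

A *steady stretch* with parameter $\kappa\ge2$ consists of $n$ equal epochs with gain $G$, arrivals $\epsilon=d/n$, and total length $d/(\omega(\sigma+\kappa-1))$. Its best throughput $W(x)$ from total energy $x$ comes from an even split. Extend $W$ by $W(x)=x$ for $x<0$. By (12),

$$W'(d+u)=1/\max\{1,\ \kappa+\xi u\},\qquad\xi=(\sigma+\kappa-1)/d. \tag{13}$$

In particular, $W'\le1$ and $W(d)\le d$.

*(a)* Take $\kappa=2$, so that $\xi=\rho/d$. Epoch 1 is linear with slope $1/2$ and has $e_1=1$. It is followed by the steady stretch, and then by a last epoch with arrival $\epsilon$. The last epoch is linear with slope $1$ in instance I, and has zero gain in instance II. It is invisible at epoch 1, so $b=b_1$ has the same distribution in both instances.

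An offline schedule can spend $\epsilon$ in each steady epoch, and a full battery in either the last or the first epoch. It earns $W(d)+1$ in I and $W(d)+1/2$ in II. Since $W'\le1$, the policy earns at most

$$\tfrac{1-b}2+W(d+b-1)+1+\epsilon\ \ \text{in I},\qquad\tfrac{1-b}2+W(d+b)\ \ \text{in II}.$$

Its shortfalls are therefore at least

$$\int_0^{1-b}\big[W'(d-u)-\tfrac12\big]du-\epsilon\qquad\text{and}\qquad\int_0^b\big[\tfrac12-W'(d+u)\big]du.$$

By (13), both integrands are at least $h(u)=\xi u/(2(2+\xi u))$, which is increasing. For every $b$, the mean of the two shortfalls is thus at least

$$\int_0^{1/2}h(u)\,du-\epsilon=\varphi(\xi)-\epsilon.$$

The mean of the two offline values is at most $d+3/4$. Letting $n\to\infty$ proves (a).

*(b)* We use rapidly improving channels, in the spirit of [5]. Fix $d<d'\le1$ and $0<\tau<1$. Take $n$ linear epochs with slopes $\tau^{n-j}$, with $e_1=1$ and $e_j=d'$ for $j>1$. In instance $m$, all gains after epoch $m$ are set to zero.

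No future epoch is ever visible, so the expected spending $\bar x_j$ is the same in all instances $m\ge j$. Since $\sum_j\bar x_j\le1+nd'$, some $m$ has $\bar x_m\le d'+1/n$. On instance $m$,

$$\mathrm{OPT}\ge\tau^{n-m},\qquad\mathrm{ALG}\le\tau^{n-m}\Big(d'+\frac1n+\frac\tau{1-\tau}\Big).$$

Let $n\to\infty$, $\tau\to0$ and $d'\to d$.

*(c)* Use instance I with $\kappa>2$, and give epoch 1 the slope $2/\kappa$. By (13), energy carried into the steady stretch earns at most $1/\kappa$ per unit. Algorithm 1 therefore empties the battery in epoch 1, and $\mathrm{ALG}\le2/\kappa+d+\epsilon$. On the other hand, (13) gives

$$\mathrm{OPT}\ge W(d)+1\ge\frac{d\sigma}{\sigma+\kappa-1}+1.$$

Let $G\to\infty$, so that $\sigma\to\infty$, and then let $n,\kappa\to\infty$. ∎

Parts (a) and (b) hold even if all arrivals and epoch lengths are announced in advance. The uncertainty in (a) can instead be placed in a single arrival, with all channels known: give the last epoch of instance II slope $1$ and arrival $1$. Both throughput bounds in II then grow by $1$, and (a) holds with $d+5/4$ in the denominator.

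### 3.6. Optimal Competitive Ratio

Combining the three theorems gives our main result.

**Theorem 4** *For all $d>0$, $\alpha\ge0$ and $0<G\le\infty$, and for any weights and numbers of users and antennas,*

$$\frac1{100}\min\Big\{\frac1d,\frac\rho{d^2}\Big\}\ \le\ C^*-1\ \le\ C_{\rm sl}-1\ \le\ \min\Big\{\frac1d,\frac{10\rho}{d^2}\Big\}.$$

*If $\alpha>0$ and $G=\infty$, then $C_{\rm sl}=1+1/d$ for every $d$, and*

$$C^*=1+\frac1{4d}+O(d^{-3/2})\qquad\text{as }d\to\infty.$$

*Proof.* The inequality $\ln(1+z)\le z(2+z)/(2+2z)$ for $z\ge0$ gives

$$\varphi(\xi)\ge\frac{\xi}{8(4+\xi)}\ge\frac{\min\{1,\xi\}}{40}.$$

For $d\ge1/2$, the lower bound follows from Theorem 3(a) and $d+3/4\le5d/2$. For $d<1/2$, Theorem 3(b) gives $C^*-1\ge1/(2d)$.

The upper bound is Theorem 1, which together with Theorem 3(c) also gives the value of $C_{\rm sl}$. The expansion of $C^*$ follows from Theorem 3(a) and from Theorem 2 with $\beta=\sqrt d$. ∎

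Consequently, a forecast of $\Theta(\min\{1/\varepsilon,\sqrt{\rho/\varepsilon}\})$ battery loads is necessary and sufficient for ratio $1+\varepsilon$.

The role of circuit power can be read from (13). With ideal circuits, one misplaced battery load is absorbed by a small change of water-level across the window. When $P_{ee}\ll\alpha$, an active epoch spends most of its energy on the circuits, so its consumption barely responds to the water-level. The error must then be repaired by switching off, or by radiating extra power for little gain.

## 4. NUMERICAL RESULTS

Table 1 evaluates our bounds on the worst-case fraction of OPT that is lost, with $G=\infty$. For $d=10,100,1000$, we use Theorem 2 with $\beta=6,50,500$ when $\alpha=0$, and with $\beta=3.5,13,44$ when $\alpha>0$. The lower bounds come from Theorem 3(a), and all bounds are rounded outward.

**Table 1.** Worst-case relative throughput loss.

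| $d$ | Best policy, $\alpha=0$ | Best policy, $\alpha>0$ | Algorithm 1, $\alpha>0$ |
|---|---|---|---|
| 10 | $\le1.5\times10^{-2}$ | $2.3\times10^{-2}$ to $7.0\times10^{-2}$ | $1/11$ |
| 100 | $\le1.1\times10^{-4}$ | $2.4\times10^{-3}$ to $3.4\times10^{-3}$ | $1/101$ |
| 1000 | $\le1.1\times10^{-6}$ | $2.4\times10^{-4}$ to $2.8\times10^{-4}$ | $1/1001$ |

For bounded gains, the transition from $1/d$ to $\rho/d^2$ occurs at $d$ of order $\rho$. This threshold grows slowly: $\rho\approx8.4$ for $\alpha G=10^4$, and $\rho\approx12.5$ for $\alpha G=10^6$.

## 5. CONCLUSIONS

We characterized, up to absolute constants, the error-free forecast needed to approach the offline benchmark for energy harvesting MIMO broadcasting. Sliding-window CWT is order-optimal for every circuit power and gain bound. With non-ideal circuits and unrestricted gains, hedging reduces its loss by the best possible asymptotic factor of four. The exact value of $C^*$ at finite $d$ remains open, as does the leading constant for $d\gg\rho$, where Theorems 2 and 3 differ by a factor of 32.
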